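# A Computational Phase Transition in Behavior Regularized Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Behavior regularization looks for the best policy whose KL divergence from the behavior policy, averaged over the states of the data, is small. We ask how much of that policy's improvement an efficient algorithm can recover, even in a known tabular MDP. For returns in $[0,1]$, the penalized problem has a sharp threshold at the weight $\alpha_c=e^{\gamma_E}\approx1.781$, where $\gamma_E$ is Euler's constant. Above it, the limit of the implicit trust region method (iTRPO) of Zhang and Tan attains a fraction of the optimum that depends on neither the MDP nor the horizon $H$. Below it, attaining even a fraction $e^{-cH}$ is NP-hard. For the constrained problem with radius $\epsilon$ and behavior probabilities at least $p$, the best polynomial-time approximation ratio is $\Theta(\min\{H,1/\epsilon\}\log(1/p))$ over a wide range of parameters, unless P = NP. Mixing the limit of iTRPO with the behavior policy achieves this ratio.

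## Introduction

Offline reinforcement learning (RL) cannot correct its mistakes by collecting new data, so most of its algorithms keep the learned policy close to the behavior policy. In the behavior regularized actor-critic (BRAC) framework (Wu, Tucker, and Nachum 2019), a KL divergence is either averaged over the dataset in the actor's loss or subtracted from the critic's target.

Zhang and Tan (2024) argue that closeness alone lets the policy drift inside the feasible region, and they add an implicit trust region by reward shaping. Their Figure 1 names the goal of the search: the policy $\pi_*$ with the largest improvement within a given range of the behavior policy. Their performance bound measures this range by a KL divergence averaged over the *behavior* policy's states. Their value iteration scheme, however, converges to the optimum of a KL penalty averaged over the *learned* policy's states.

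This suggests a question that does not seem to have been studied. **How much of the improvement of $\pi_*$ does iTRPO recover, and could any efficient method recover more?**

The two averages differ in an important way. When a change at a state is charged according to how often the data visit it, the charge is the same however much traffic the new policy sends there. A policy can therefore save by routing many trajectories through a few modified states, and choosing those states is a combinatorial problem. The saving matters only if leaving the data is worth its price. We compute this price exactly: it is $e^{-\gamma_E}$ units of KL per unit of probability.

This gives a sharp computational threshold for the penalized problem (Theorem 1). The same tools determine the approximability of the constrained problem up to a universal constant (Theorem 2). In both cases the positive result is obtained from the limit of iTRPO. Complete proofs are in Appendix A.

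## Background

Consider a finite MDP with initial distribution $\rho$, discount $\gamma\in[1/2,1)$ and horizon $H=1/(1-\gamma)$. Rewards are scaled to $[0,1-\gamma]$, so the return $\eta(\pi)$ and all value functions lie in $[0,1]$. Policies are stationary and may be stochastic. We write $d^\pi$ for the normalized discounted state distribution, and logarithms are natural.

We realize the discount by killing the process with probability $1-\gamma$ after each action. The symbols $\mathbb P_\pi,\mathbb E_\pi$ refer to this process, and $\sum_t$ runs over the steps actually taken. Thus $\mathbb E_\pi\sum_t g(s_t)=H\,\mathbb E_{s\sim d^\pi}g(s)$.

### Offline Reinforcement Learning

Write $\beta$ for the behavior policy and $G(\pi)=\eta(\pi)-\eta(\beta)$ for the improvement over it. We give the learner both the MDP and $\beta$. Our hardness results therefore cannot be avoided by better estimation.

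### Behavior Regularization in Offline RL

The two regularizers are
$$B(\pi)=\mathbb E_\beta\sum_t D_{\rm KL}[\pi\|\beta](s_t),\qquad I(\pi)=\mathbb E_\pi\sum_t D_{\rm KL}[\pi\|\beta](s_t).$$
In the notation of Zhang and Tan, $B(\pi)=H\,D^{\exp}_{\rm KL}(\pi,\beta)$. We study the penalized and constrained problems
$$\max_\pi\ F_\alpha(\pi):=G(\pi)-\alpha B(\pi),\tag{P}$$
$$\max_\pi\ G(\pi)\quad\text{subject to}\quad D^{\exp}_{\rm KL}(\pi,\beta)\le\epsilon.\tag{C}$$
Problem (P) is the BRAC actor objective with the true return in place of its surrogate. We take the solution of (C) as the definition of $\pi_*$.

In contrast, exact iTRPO with behavior coefficient $\lambda$ (their $(1-\tau)\alpha$) converges to
$$\pi_\lambda=\beta\,e^{(Q_\lambda-V_\lambda)/\lambda},\qquad Q_\lambda=r+\gamma PV_\lambda,\qquad V_\lambda=\lambda\log\langle\beta,e^{Q_\lambda/\lambda}\rangle.$$
By the theory of regularized MDPs (Geist, Scherrer, and Pietquin 2019), $V_\lambda$ is the fixed point of a $\gamma$-contraction, $V^\beta\le V_\lambda\le1$, and $\pi_\lambda$ attains
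$$R_\lambda:=\max_\pi\{G(\pi)-\lambda I(\pi)\}=\mathbb E_{s\sim\rho}[V_\lambda(s)-V^\beta(s)].\tag{1}$$

## Method

We first determine what it costs to leave the data, and then use this cost to compare $\pi_\lambda$ with the solutions of (P) and (C).

### The Price of Leaving the Data

Define
$$z_t=\frac{\pi(a_t|s_t)}{\beta(a_t|s_t)},\qquad w_0=1,\qquad w_{t+1}=w_tz_t,$$
with $w$ held constant after killing. Up to scale, $\log w_t$ is the running sum of iTRPO's shaping rewards. If $B(\pi)<\infty$, then $w_t$ is the likelihood ratio of the history under $\pi$ and $\beta$. Put $\alpha_c=e^{\gamma_E}$.

**Lemma 1.** *Let $M>\alpha_c$ and $c_M=(1/\alpha_c-1/M)^{-1}$. Every policy with $B(\pi)<\infty$ satisfies*
$$\mathbb P_\pi\big(\sup\nolimits_t w_t>M\big)\le c_M\,B(\pi).$$

The proof is in Appendix A.1. The limiting constant $\alpha_c$ cannot be lowered. Call a chain of $N$ states a *ladder* if each state has one action that climbs and one that leaves for an absorbing sink.

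**Lemma 2.** *For every $\alpha<\alpha_c$ and every $M$ there are a ladder and policies $\beta,\pi$ with the following properties, all computed without discounting. The policy $\beta$ reaches the top with probability $1/(N+1)$. The policy $\pi$ reaches it with probability $m_N>M/(N+1)$, at a cost $B(\pi)=b_N$, and*
$$m_N>\alpha\Big(b_N+\frac2{N+1}\Big).$$

Appendix A.2 gives the construction. Since a trajectory can gain at most $1$, the two lemmas say that moving probability arbitrarily far from the data can pay for itself below $\alpha_c$, but not above it.

### Approximation by the Implicit Trust Region Method

Above the threshold, only gains close to the data remain. They are measured by
$$\sigma^2=\mathbb E_\beta\sum_t A^\beta(s_t,a_t)^2,$$
where $A^\beta=Q^\beta-V^\beta$.

**Lemma 3.** *(a) For $M\ge4$, every policy with $B(\pi)<\infty$ satisfies $G(\pi)\le3M\sigma\sqrt{B(\pi)}+c_MB(\pi)$.*

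*(b) For $\alpha\ge\alpha_c$, we have $F_\alpha(\pi_{2\alpha})\ge\sigma^2/(48\alpha)$.*

The proof is in Appendix A.3. Part (b) uses the fact that the mean of $\log(\pi_\lambda/\beta)$ on the data equals $-R_\lambda/(\lambda H)$. This is the quantity that Zhang and Tan plot and find to be usually negative.

For (P) we therefore return $\pi_{2\alpha}$. For (C) we compute $\pi_\lambda$ on a dyadic grid of $\lambda$, mix each occupancy measure with that of $\beta$ to make it feasible, and return the best resulting policy.

## Theoretical Analysis

We now show that these two procedures reach the limits of efficient computation.

**Definition 1.** An algorithm *attains the fraction $\theta$* of a problem if, given an instance and $\zeta>0$, it returns a policy of value at least $\theta\cdot\mathrm{OPT}-\zeta$. Its running time must be polynomial in the size of the instance, $H$ and $1/\zeta$.

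We suppress the routine rounding of exponentials and logarithms in the algorithms.

**Theorem 1 (Phase transition).**

*(a) Let $\alpha>\alpha_c$ and $\delta=1-\alpha_c/\alpha$. In every MDP,*
$$F_\alpha(\pi_{2\alpha})\ge\frac{\delta^3}{3456}\,\max_\pi F_\alpha(\pi).$$

*(b) Let $0<\alpha<\alpha_c$. There are $c,H_0>0$, depending only on $\alpha$, such that for every fixed rational $H\ge H_0$ it is NP-hard to attain the fraction $e^{-cH}$ of (P). This holds with two actions.*

The proof is in Appendix A.5. As $\alpha$ crosses $\alpha_c$, the attainable fraction drops from a constant to one that is exponentially small in the horizon. For rewards in $[R_{\min},R_{\max}]$, the threshold is
$$e^{\gamma_E}\,\frac{R_{\max}-R_{\min}}{1-\gamma}.$$
Only very heavy regularization lies on the easy side.

For the constrained problem, assume $\beta(a|s)\ge p$ for all $s,a$, where $p\le1/2$, and put
$$\kappa=\min\{H,1/\epsilon\}\,\log(1/p).$$
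We also allow the output to exceed the radius by a factor $K\ge1$, while still comparing it with the optimum at radius $\epsilon$.

**Theorem 2 (Optimal approximation of $\pi_*$).**

*(a) A mixture of some $\pi_\lambda$ with $\beta$ attains the fraction $\min\{1/4,\ K/(64\kappa)\}$ of (C) within radius $K\epsilon$.*

*(b) There are universal constants $c,C>0$ with the following property. Fix rational parameters such that*
$$\exp(-e^H)\le p\le H^{-2},\qquad \kappa\ge C,\qquad 1\le K\le\kappa^c.$$
*Then it is NP-hard to attain the fraction $CK/\kappa$ of (C) within radius $K\epsilon$. This holds with two actions.*

The proof is in Appendix A.6. At $K=1$ the best ratio is $\Theta(\kappa)$. Unless P = NP, no trust region rule can lead to $\pi_*$ efficiently in every MDP, even with an exact critic. On the other hand, replacing $B$ by $I$, as iTRPO does, loses only a constant factor more than any efficient method must lose.

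## Related Work

Trust region theory bounds the gap between the return and a surrogate (Kakade and Langford 2002; Schulman et al. 2015). Iwaki and Asada (2017) gave a bound involving a product of two divergences, of the kind used by Zhang and Tan. Li et al. (2025) and Qi et al. (2026) improved the horizon dependence of surrogate bounds. These bounds certify a given update, but do not determine how well the best feasible policy can be approximated. Lazić et al. (2021) study optimization difficulties of KL-constrained surrogate updates.

The reward shaping in iTRPO comes from Munchausen RL (Vieillard, Pietquin, and Geist 2020). Recent statistical theory for KL-regularized offline RL (Hao, Jiang, and Qiu 2026; Liu 2026) concerns the tractable objective (1). Table 1 places our problem among its neighbors.

| Objective | Where the KL is measured | Complexity |
|---|---|---|
| Surrogate | Behavior states | Concave program |
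| True return | Worst state | Dynamic programming |
| True return | Learned policy's states | Convex in the occupancy |
| True return | Behavior states | **Threshold at $\alpha_c$; ratio $\Theta(\kappa)$** |

Table 1: Forms of behavior regularization in a known tabular MDP.

The closest hardness results concern other couplings between states: resource constraints (Dolgov and Durfee 2006), memoryless controllers (Vlassis, Littman, and Barber 2012), and non-rectangular uncertainty sets (Wiesemann, Kuhn, and Rustem 2013). In our problem the only coupling is a single KL budget, and its weights are generated by the MDP itself.

A version of Lemma 1 with a larger constant follows from the subadditivity of squared Hellinger distance (Jayram 2009; Foster et al. 2024). Locating the threshold requires the exact constant, which we obtain by Burkholder's (1984) method of special functions. The rounding step in our reduction is the standard one for Label Cover (Arora et al. 1997).

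## Conclusion

The best policy near the behavior policy is hard to approximate when nearness is measured on the data. The penalized problem changes complexity at the weight $e^{\gamma_E}$, and the constrained problem has approximation ratio $\Theta(\kappa)$. The limit of iTRPO supplies the positive side of both results.

These are worst-case statements about stationary policies. We have not settled the case $\alpha=\alpha_c$, the best exponent of $\delta$ in Theorem 1(a), or the ratio for $p$ outside the range of Theorem 2(b).

## Appendix A: Proofs

Throughout, $f(z)=z\log z-z+1$, so that $D_{\rm KL}[\pi\|\beta]=\langle\beta,f(\pi/\beta)\rangle$. We use the classical identity
$$\mathrm{Ein}(y):=\int_0^y\frac{1-e^{-x}}x\,dx=\gamma_E+\log y+E_1(y),\qquad 0<E_1(y)\le \frac{e^{-y}}y,\tag{2}$$
where $y>0$ and $E_1(y)=\int_y^\infty e^{-x}x^{-1}dx$.

### A.1 Proof of Lemma 1

For $w\ge1$ define $y=y(w)\ge0$ by $\mathrm{Ein}(y)=\log w$, and let $y(w)=0$ for $0\le w\le1$. Set
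$$\Phi(w)=y-1+e^{-y}.$$
Then $\Phi$ is nonnegative, continuously differentiable, and zero on $[0,1]$. For $w>1$ we have $y'=y/(w(1-e^{-y}))$, which gives
$$\Phi'(w)=\frac yw,\qquad w^2\Phi''(w)=\frac y{e^y-1}\le1.$$

**Step 1: $\Phi(w)\ge w/\alpha_c-1$ for $w>1$.** By (2), $w/\alpha_c=ye^{E_1(y)}$. Hence $\Phi'<1/\alpha_c$, so $\Phi(w)-w/\alpha_c$ is decreasing. It equals $y-1+e^{-y}-ye^{E_1(y)}$, which tends to $-1$.

**Step 2: for all $u>0$ and $v\ge0$,**
$$\psi(v):=\Phi(v)-\Phi(u)-\Phi'(u)(v-u)-f(v/u)\le0.$$
We have $\psi(u)=\psi'(u)=0$, and $\psi''(v)=(v\Phi''(v)-1/u)/v$ for $v\notin\{0,1\}$. There are three cases.

- If $v\ge u$, then $v\Phi''(v)\le1/v\le1/u$. So $\psi$ is concave, and hence nonpositive, on $[u,\infty)$.
- If $v\le1$, put $z=v/u$ and $y=y(u)$. Then $\psi(v)=1-e^{-y}-yz-f(z)\le0$, because $\sup_{z\ge0}\{-yz-f(z)\}=e^{-y}-1$.
- If $1<v<u$, note that $v\Phi''(v)$ is decreasing on $(1,u)$. So for some $v_0\in[1,u]$, the function $\psi$ is convex on $[1,v_0]$ and concave on $[v_0,u]$. Concavity gives $\psi\le0$ on $[v_0,u]$. Convexity, with $\psi(1)\le0$ and $\psi(v_0)\le0$, gives the rest.

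**Step 3.** Apply Step 2 with $u=w_t$ and $v=w_tz_t$; the case $w_t=0$ is trivial. Under $\beta$, the ratio $z_t$ has conditional mean $1$. Therefore
$$\mathbb E_\beta[\Phi(w_{t+1})\mid s_0,a_0,\dots,s_t]\le\Phi(w_t)+D_{\rm KL}[\pi\|\beta](s_t).$$
Let $S=\min\{t:w_t>M\}$. Summing up to $S$, and using Fatou's lemma and Step 1,
$$B(\pi)\ge\mathbb E_\beta[\Phi(w_S);S<\infty]\ge\Big(\frac1{\alpha_c}-\frac1M\Big)\mathbb E_\beta[w_S;S<\infty]=\frac{\mathbb P_\pi(S<\infty)}{c_M}.\qquad\blacksquare$$

### A.2 Proof of Lemma 2

Fix $Y>0$, put $h=Y/N$, and let $N\to\infty$. At rung $j\in\{1,\dots,N\}$, let $\beta$ leave with probability $1/(j+1)$ and let $\pi$ leave with probability $e^{-jh}/(j+1)$. Then $\beta$ reaches rung $j$ with probability $1/j$ and the top with probability $1/(N+1)$.

The likelihood ratio of climbing at rung $j$ is $1+x_j$, where $x_j=(1-e^{-jh})/j\le h$. The Riemann sum $\sum_jx_j$ tends to $\mathrm{Ein}(Y)$, and $\sum_jx_j^2\le Yh\to0$. Hence $(N+1)m_N=\prod_j(1+x_j)\to e^{\mathrm{Ein}(Y)}$. By (2),
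$$m_N/h\to e^{\mathrm{Ein}(Y)}/Y\ge\alpha_c.$$

The divergence at rung $j$ is
$$\frac{f(e^{-jh})}{j+1}+\frac j{j+1}f(1+x_j)\le\frac{f(e^{-jh})}j+h^2.$$
Weighting by $1/j$ and summing,
$$\frac{b_N}h\le h\sum_{j=1}^N\frac{f(e^{-jh})}{(jh)^2}+h(1+\log N)\ \longrightarrow\ \int_0^Y\frac{1-e^{-y}-ye^{-y}}{y^2}\,dy=1-\frac{1-e^{-Y}}Y<1.$$
Therefore
$$\liminf_N\ \frac1h\Big[m_N-\alpha\Big(b_N+\frac2{N+1}\Big)\Big]\ge\alpha_c-\alpha\Big(1+\frac2Y\Big).$$
Choose $Y$ so that the right side is positive and $e^{\mathrm{Ein}(Y)}>M$. Then choose $N$ large. $\blacksquare$

### A.3 Proof of Lemma 3

**(a)** Write $A_t=A^\beta(s_t,a_t)$ and $B=B(\pi)$, and let $S=\min\{t:w_t>M\}$. The performance difference identity (Kakade and Langford 2002) gives $G(\pi)=\mathbb E_\pi\sum_tA_t$.

The event $\{S-1=t\}$ is determined by the history through $a_t$. Given that history, $\sum_{u\ge t}A_u$ has mean $Q^\pi(s_t,a_t)-V^\beta(s_t)\le1$ under $\pi$. By Lemma 1,
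$$G(\pi)\le\mathbb E_\beta\sum_{t<S-1}w_{t+1}A_t+c_MB.$$
Both $w_t$ and $\{t<S\}$ are determined before $a_t$, so $\mathbb E_\beta\sum_{t<S}w_tA_t=0$. The expectation in the last display therefore equals
$$\mathbb E_\beta\sum_{t<S-1}(w_{t+1}-w_t)A_t-\mathbb E_\beta[w_{S-1}A_{S-1};S<\infty].\tag{3}$$

For $t<S-1$,
$$|w_{t+1}-w_t|=\sqrt{w_t}\,(\sqrt{w_{t+1}}+\sqrt{w_t})\,|\sqrt{z_t}-1|\le2M|\sqrt{z_t}-1|.$$
Since $(\sqrt z-1)^2\le f(z)$, Cauchy–Schwarz bounds the first term of (3) by $2M\sigma\sqrt B$.

The second term is at most $M\sigma\sqrt{\mathbb P_\beta(S<\infty)}$ in absolute value. Finally, $\mathbb P_\beta(S<\infty)\le\mathbb P_\pi(S<\infty)/M\le B$, because $c_M\le4\le M$. This proves (a).

**(b)** Put $\lambda=2\alpha>3.5$ and
$$D=V_\lambda-V^\beta,\qquad W=Q_\lambda-Q^\beta,\qquad \bar W=\langle\beta,W\rangle.$$
With $D=0$ after killing, $W(s,a)=\mathbb E[D(s')\mid s,a]$. Also
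$$\lambda D_{\rm KL}[\beta\|\pi_\lambda]=V_\lambda-\langle\beta,Q_\lambda\rangle=D-\bar W.$$
In particular $0\le\bar W\le D\le1$. Summing along $\beta$ telescopes to
$$\lambda\,\mathbb E_\beta\sum_tD_{\rm KL}[\beta\|\pi_\lambda](s_t)=\mathbb E_\beta\sum_t(D-\bar W)(s_t)=R_\lambda.\tag{4}$$

Let $\tilde f(z)=z-1-\log z$, so that $D_{\rm KL}[\beta\|\pi_\lambda]=\langle\beta,\tilde f(\pi_\lambda/\beta)\rangle$. Both $f$ and $\tilde f$ vanish to first order at $1$, and $f''(z)=z\tilde f''(z)$. Hence $f(z)\le\max\{1,z\}\tilde f(z)$. Since $|\log(\pi_\lambda/\beta)|\le1/\lambda$ and $e^{1/\lambda}\le4/3$, equation (4) gives $B(\pi_\lambda)\le4R_\lambda/(3\lambda)$. As $G(\pi_\lambda)\ge R_\lambda$, we obtain
$$F_\alpha(\pi_\lambda)\ge R_\lambda/3.\tag{5}$$

It remains to bound $\sigma^2$. Variances below are over $a\sim\beta(\cdot|s)$. For $x\ge-1$ we have $\tilde f(e^x)\ge x^2/3$, so (4) gives
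$$\mathbb E_\beta\sum_t\mathrm{Var}(Q_\lambda)(s_t)\le3\lambda R_\lambda.$$
By Jensen's inequality,
$$\mathrm{Var}(W)(s)\le\mathbb E_\beta[D(s')^2\mid s]-\bar W(s)^2\le\mathbb E_\beta[D(s')^2\mid s]-D(s)^2+2(D-\bar W)(s).$$
Telescoping and (4) give $\mathbb E_\beta\sum_t\mathrm{Var}(W)(s_t)\le2R_\lambda$. Since $Q^\beta=Q_\lambda-W$,
$$\sigma^2\le(6\lambda+4)R_\lambda\le16\alpha R_\lambda.$$
Together with (5), this proves (b). $\blacksquare$

### A.4 The Reduction

A *Label Cover* instance is a bipartite graph without isolated vertices, with a map $\phi_e:[q]\to[q]$ on each edge $e=(u,v)$. Its value is the largest fraction of edges on which a labeling $k$ satisfies $\phi_e(k_u)=k_v$. We use the following consequence of the PCP and parallel repetition theorems (Arora et al. 1998; Raz 1998).

> There is $c_0\in(0,1]$ such that, for every fixed $q=2^\ell$ with $\ell\ge3$, it is NP-hard to distinguish value $1$ from value at most $q^{-c_0}$.

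To get exactly this alphabet, repeat the clause–variable game $\lfloor\ell/3\rfloor$ times, duplicate left labels, and add unused right labels. Let $\nu$ denote the law of the left or right endpoint of a uniform edge. Put $T=\lceil6/c_0\rceil$, a universal constant.

**The gadget.** Its parameters are $p\le1/q$, $\xi\in\{0,\gamma\}$ and $m_0>0$.

A *gate* is a state with actions *pass* and *fail*, where $\beta(\text{pass})=p$. With probability $\xi$ the action is ignored and the state repeats. Otherwise it is executed, and *fail* leads to the sink. Each arrival at a gate produces $L=1/(1-\gamma\xi)$ expected visits. If a policy chooses *pass* with probability $x$, it gets through alive with probability $\chi x$, where $\chi=\gamma(1-\xi)L\le1$.

There are $T$ blocks in series. Block $i$ works as follows.

1. At its entry state $e_i$, nature draws a left vertex $u\sim\nu$.
2. The agent spells a label $k$ in a binary tree of depth $\ell$ belonging to $(i,u)$, and arrives at the left gate $(i,u,k)$.
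3. On passing, nature draws a uniform edge $e=(u,v)$ at $u$, and the agent arrives at the right gate $(i,v,\phi_e(k))$.
4. On passing again, the agent arrives at $e_{i+1}$.

At non-gate states of the gadget, $\beta$ is uniform on two actions. The state $e_{T+1}$ is absorbing with reward $1-\gamma$, and all other rewards are zero. Thus $\eta$ is the probability of reaching $e_{T+1}$ alive.

The initial distribution puts mass $m_0/(2T)$ on each of the $2T$ layers of gates, with the vertex drawn from $\nu$ and a uniform label. Otherwise the gadget can be entered only at $e_1$. Let $n_\pi$ be the probability that $\pi$ reaches $e_1$, and put $m_1=n_\beta+m_0$. Clearly $\eta(\beta)\le pm_1$.

**Lemma 4.** *(a) If the instance has value $1$, any policy defined outside the gadget can be extended so that $\eta(\pi)\ge n_\pi(\gamma^{\ell+1}\chi^2)^T$, while the gadget contributes to $B(\pi)$ at most*
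$$2n_\beta+5Tm_1L\log(1/p)/q.$$

*(b) Suppose the value is at most $q^{-c_0}$. For a policy $\pi$, put*
$$x^*=\frac{4T}{\log(1/p)}\Big(\frac{B(\pi)}{m_0L}+\sqrt p\Big).$$
*If $qx^*\le q^{c_0/4}$, then $\eta(\pi)\le m_0x^*+3^Tn_\pi/q$.*

*Proof.* (a) Fix a labeling that satisfies every edge. Let $\pi$ spell the correct label in each tree, pass surely at the correctly labeled gates, and equal $\beta$ elsewhere in the gadget. This gives the bound on $\eta$.

From an entry state, $\beta$ follows a correct path to depth $j$ with probability at most $2^{-j}$, and each such node costs $\log2$. The trees of block 1 therefore cost at most $2n_\beta$. Later entry states are reached by $\beta$ with probability at most $pm_1$, so all other trees cost at most $2Tm_1/q$.

In each block, $\beta$ arrives at a modified left gate with probability at most $m_1/q$. It arrives at a modified right gate with probability at most $m_1/q+pm_1\le2m_1/q$. Each arrival costs $L\log(1/p)\ge1$. Adding these costs proves (a).

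(b) Let $x(g)=\pi(\text{pass}\mid g)$. The variational formula for KL gives $tx(g)\le D_{\rm KL}[\pi\|\beta](g)+pe^t$ for all $t>0$. Take $t=\frac12\log(1/p)$, and let $\bar x_j$ be the mean of $x$ over layer $j$ under its initial law. Counting only the cost due to the initial mass on the gates,
$$\sum_{j=1}^{2T}\bar x_j\le\frac2{\log(1/p)}\Big(\frac{2TB(\pi)}{m_0L}+2T\sqrt p\Big)=x^*.$$
A trajectory that starts at a gate must pass it. Such trajectories contribute at most $m_0x^*$ to $\eta(\pi)$.

Now fix a block, and let $X_u=\sum_kx(u,k)$ for a vertex $u$ on either side. Then $\mathbb E_\nu X_u\le qx^*\le q^{c_0/4}$. Call $u$ *light* if $X_u\le Z:=q^{5c_0/12}$, and call an edge light if both endpoints are. By Markov's inequality, a uniform edge fails to be light with probability at most $2q^{-c_0/6}$.

Label the vertices independently, giving each light vertex $u$ the label $k$ with probability at least $x(u,k)/Z$. The expected fraction of satisfied edges is at most $q^{-c_0}$. Hence
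$$\mathbb E_{e=(u,v)}\Big[\mathbf 1\{e\text{ light}\}\sum_kx(u,k)\,x(v,\phi_e(k))\Big]\le Z^2q^{-c_0}=q^{-c_0/6}.$$
However $\pi$ spells its labels, it therefore crosses the block with probability at most $3q^{-c_0/6}$. By the Markov property at the entry states, it crosses all $T$ blocks from $e_1$ with probability at most $3^T/q$. $\blacksquare$

### A.5 Proof of Theorem 1

**(a)** Take $M=4/\delta$. Since $\alpha_c<2$ and $\alpha_c=\alpha(1-\delta)$,
$$c_M\le\frac{\alpha(1-\delta)}{1-\delta/2}\le\alpha(1-\delta/2).$$
By Lemma 3(a), every policy with $B=B(\pi)<\infty$ satisfies
$$F_\alpha(\pi)\le3M\sigma\sqrt B-\frac{\alpha\delta}2B\le\frac{9M^2\sigma^2}{2\alpha\delta}=\frac{72\sigma^2}{\alpha\delta^3}.$$
Lemma 3(b) gives the claim, since $72\cdot48=3456$.

**(b)** Take a ladder from Lemma 2, and let $g=m_N-\alpha(b_N+2/(N+1))>0$. Both $N$ and $g$ depend only on $\alpha$. Identify the top of the ladder with $e_1$, and put initial mass $1/2$ on its first rung. Build the gadget with
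$$\xi=0,\qquad m_0=\tfrac12,\qquad \ell=\lfloor gH/(4T)\rfloor,\qquad p=2^{-\lceil q^{1-c_0/8}\rceil}.$$
Then $L=1$ and $\chi=\gamma$, and $p\le1/q$ for large $H$. For fixed $H$ these parameters are constants, so the construction takes polynomial time.

Suppose the Label Cover value is $1$. Extend the ladder policy by Lemma 4(a). Discounting only lowers the ladder's cost, and $\gamma^n\ge1-n/H$. Hence
$$F_\alpha(\pi)\ge\frac g2-\frac{N+(\ell+3)T}{2H}-p-\frac{5T\alpha\log(1/p)}q.$$
This is at least $g/4$ for large $H$.

Suppose the value is at most $q^{-c_0}$. Any policy with $F_\alpha(\pi)\ge0$ has $B(\pi)\le1/\alpha$, so $x^*=O_\alpha(q^{-1+c_0/8})$. For large $H$, Lemma 4(b) applies and gives $F_\alpha(\pi)\le\eta(\pi)\le q^{-1/2}$.

An algorithm attaining the fraction $12q^{-1/2}/g$, run with $\zeta=q^{-1/2}$, would distinguish the two cases. This fraction is at most $e^{-cH}$ for some $c=c(\alpha)>0$ and all large $H$. $\blacksquare$

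### A.6 Proof of Theorem 2

Put $b=H\epsilon$ and $\Lambda=H\log(1/p)\ge1$. The constraint is $B(\pi)\le b$, and $\kappa=\Lambda/\max\{b,1\}$. Let $G^*=G(\pi_*)$.

**(a)** Every statewise divergence is at most $\log(1/p)$, so the expected divergence accumulated from any state is at most $\Lambda$. Split $I(\pi_*)$ at the first time that $w_t>4$. The part before that time is at most $4b$. By Lemma 1, the rest is at most $4\Lambda b$. Thus
$$I(\pi_*)\le\min\{\Lambda,\,8\Lambda b\}\le8\kappa b=:b'.$$

If $G^*\le\zeta$, the policy $\beta$ suffices. Otherwise one of the values $\lambda=2^{-i}/b'$, with $0\le i\le\log_2(4/\zeta)$, satisfies $G^*/4\le\lambda b'\le G^*/2$. For this value, (1) gives
$$G(\pi_\lambda)=R_\lambda+\lambda I(\pi_\lambda)\ge G^*/2+\lambda I(\pi_\lambda).$$

Mix the state–action occupancies of $\pi_\lambda$ and $\beta$, giving the former the weight
$$\theta=\min\Big\{\frac12,\ \frac{Kb}{2I(\pi_\lambda)}\Big\}.$$
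The mixture is the occupancy of the stationary policy $\bar\pi$ obtained by normalizing it at each state (Altman 1999). The functional $G$ is affine in the occupancy, and $I$ is convex in it by the log-sum inequality. Since $d^{\bar\pi}\ge d^\beta/2$,
$$B(\bar\pi)\le2I(\bar\pi)\le2\theta I(\pi_\lambda)\le Kb.$$
If $\theta=1/2$, then $G(\bar\pi)\ge G^*/4$. Otherwise $G(\bar\pi)\ge\lambda Kb/2\ge KG^*/(64\kappa)$. Every grid value yields a policy within radius $K\epsilon$, so we return the best of these and $\beta$.

**(b)** Let $m=\min\{b,1\}/4$, and let $q$ be the power of two in $[5T\kappa,10T\kappa)$. Build the gadget with $\xi=\gamma$ and $m_0=m$. Put initial mass $m$ on $e_1$ and the remaining mass on the sink. Then
$$H/2\le L\le H,\qquad \chi\ge1/3,\qquad n_\pi=n_\beta=m.$$
All behavior probabilities are at least $p$. Since $\kappa\le p^{-1/2}\log(1/p)$, a large $\kappa$ forces $p$ to be small, and then $p\le1/q$.

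Suppose the Label Cover value is $1$. The policy of Lemma 4(a) is feasible, because
$$B(\pi)\le2m+10Tm\Lambda/q\le2m+2m\max\{b,1\}\le b.$$
The assumption $\log(1/p)\le e^H$ gives $\ell=O(H)$, and $\gamma^H\ge1/4$. So for a universal $c_1>0$ and large $\kappa$,
$$G^*\ge m(\gamma^{\ell+1}/9)^T-2pm\ge c_1m.$$

Suppose the value is at most $q^{-c_0}$, and let $B(\pi)\le Kb$. Using $\sqrt p\le1/H$,
$$x^*\le\frac{4T}{\log(1/p)}\cdot\frac{8K\max\{b,1\}+1}H\le\frac{36TK}\kappa.$$
If $K\le\kappa^{c_0/8}$ and $\kappa$ is large, then $qx^*\le360T^2K\le q^{c_0/4}$. Lemma 4(b) gives
$$G(\pi)\le C_1Km/\kappa,\qquad C_1=36T+3^T.$$

An algorithm attaining the fraction $3C_1K/(c_1\kappa)$ within radius $K\epsilon$, run with $\zeta=C_1Km/\kappa$, would distinguish the two cases. This proves (b) with $c=c_0/8$ and a sufficiently large universal $C$. $\blacksquare$
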